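\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Rank probabilities for real Gaussian $N\times N\times 2$ tensors\\ from unitary invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Bergqvist and Forrester: an
$N\times N\times 2$ tensor with independent standard real Gaussian entries has real rank $N$
with probability $P_N=\prod_{j=1}^N\big(\Gamma((N+1)/2)/\Gamma(j)\big)$, and real rank $N+1$ with
probability $1-P_N$. We combine the two slices into one complex matrix and compare two
triangular factorizations of it. One gives the numerator of $P_N$ and the other the denominator.
The constant that remains equals 1, because almost every unitary matrix represents a tensor
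of rank $N$. No Pfaffian, Selberg-type integral or group volume is evaluated, and
even and odd $N$ are treated together.
\end{abstract}

\vskip.5cm
\noindent
Keywords: {\it typical rank, random tensors, matrix pencils, unitary invariance}

\vskip.2cm
\noindent
AMS classification codes: 15A69, 15B52, 60B20


\section{Introduction}

A real $N\times N\times 2$ tensor $\mathcal T$ is a pair of real $N\times N$ matrices $T_1,T_2$,
called its slices. Its (real) rank is the least number of terms
${\bf u}\otimes{\bf v}\otimes{\bf w}$, with ${\bf u},{\bf v}\in\mathbb R^N$ and
${\bf w}\in\mathbb R^2$, that sum to $\mathcal T$. Equivalently, it is the least number of real
rank one matrices whose span contains both slices.

Let the entries of $\mathcal T$ be independent standard Gaussians. By work of ten Berge \cite{tB}
and ten Berge and Kiers \cite{tBK}, almost surely the rank is $N$ if the spectrum of
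$T_1^{-1}T_2$ is real and $N+1$ if it is not. Write $P_N$ for the probability of rank $N$.
Kruskal \cite{Kr} estimated $P_2$ by simulation, and Bergqvist \cite{B} deduced $P_2=\pi/4$ and
$P_3=1/2$ from the mean number of real eigenvalues found by Edelman, Kostlan and Shub \cite{EKS}.
The formula for all $N$ is due to Bergqvist and Forrester \cite{BF}, who extracted it from the
generating function of Forrester and Mays \cite{FM} for the number of real eigenvalues. That
function is obtained from the density of $T_1^{-1}T_2$, by way of the joint eigenvalue density,
Pfaffians and skew-orthogonal polynomials, with separate calculations for even and odd $N$.
One can shorten such a derivation by considering only real spectra from the start, as is done for
related ensembles in \cite{Fo14,FK}. One then still needs the volume of the orthogonal group and
the value of an $N$-fold integral with a Vandermonde factor, the latter from a Pfaffian or from a
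formula of Selberg type.

Here we show that neither evaluation is needed. The law of $Z=T_1+iT_2$ is invariant under
multiplication by unitary matrices on either side. This reduces $P_N$ to a ratio of one-dimensional
gamma integrals, multiplied by a constant which is the same for all densities with this invariance.
We find the constant by letting the density concentrate near the unitary group, where the spectrum
is real.

The individual tools are standard. We use the Jacobian of the complex QR factorization
(cf.\ \cite{Go}) and that of the generalized Schur form \cite{MS}, which we compute in the manner of
\cite{Ed,EKS}. Kieburg and K\"osters \cite{KK} compare the Cholesky and complex Schur factorizations
under the same invariance, in order to relate singular values to eigenvalues. Our concentrating
densities are those of the induced Ginibre ensemble \cite{FBKSZ}, and fixing a constant by a limit in a
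parameter is familiar from proofs of Selberg's integral \cite[Chapter 4]{Fo10}. What we have not
found in earlier work is the use of the unitary invariance of $T_1+iT_2$ to determine $P_N$.


\section{Probabilities for ranks $N$ and $N+1$}

We identify $\mathcal T$ with $Z=T_1+iT_2\in\mathbb C^{N\times N}$. Call $Z$ \emph{generic} if
$T_1$ is invertible and $M=T_1^{-1}T_2$ has $N$ distinct eigenvalues, and let $\Omega$ be the set of
generic $Z$ for which these eigenvalues are all real. The set $\Omega$ is invariant under positive
scalings. It is open, since a simple real eigenvalue of a real matrix stays real under small real
perturbations. It contains the unitary matrices
\begin{equation}\label{D}
D_\theta={\rm diag}(e^{i\theta_1},\ldots,e^{i\theta_N}),\qquad
-\pi/2<\theta_1<\cdots<\theta_N<\pi/2,
\end{equation}
for which $M={\rm diag}(\tan\theta_1,\ldots,\tan\theta_N)$. Part (a) of the next lemma is known
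\cite{JJ,tB,tBK}, and is proved for completeness.

\begin{lemma}\label{rank}
{\rm (a)} A generic tensor has rank $N$ if $Z\in\Omega$, and rank $N+1$ otherwise.

{\rm (b)} Lebesgue almost every $Z$ is generic, and Haar almost every unitary matrix lies in $\Omega$.
\end{lemma}

\begin{proof}
(a) We may replace the slices by $I$ and $M$, so the rank is at least $N$. It equals $N$ precisely when
$I=V\Lambda_1W$ and $M=V\Lambda_2W$ for real $N\times N$ matrices with $\Lambda_1,\Lambda_2$ diagonal,
that is, when $M$ is diagonalizable over $\mathbb R$. In any case $M$, having distinct eigenvalues, is
similar over $\mathbb R$ to a companion matrix. Changing one column turns this into the companion
matrix of $(\lambda-1)\cdots(\lambda-N)$, which is diagonalizable over $\mathbb R$. Hence one extra
rank one term always suffices.

(b) The non-generic matrices are the zeros of a polynomial in the entries of $T_1,T_2$, namely
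$\det T_1$ times the discriminant of $\det(\lambda T_1-T_2)$. This polynomial is nonzero at $D_\theta$,
so its zero set is null in each of the connected real analytic manifolds $\mathbb C^{N\times N}$ and
${\rm U}(N)$. If $Z$ is generic and unitary, the imaginary part of $Z^*Z=I$ reads
$T_1^TT_2=T_2^TT_1$. Thus $T_2T_1^{-1}$ is symmetric, and the similar matrix $M$ has real eigenvalues.
\end{proof}

In what follows $R$ ranges over the complex upper triangular matrices with positive diagonal entries
$r_1,\ldots,r_N$, and $dZ$, $dR$ denote Lebesgue measure. We call a function $f$ \emph{invariant} if
$f(UZV)=f(Z)$ for all unitary $U,V$.

\begin{lemma}\label{int}
There are constants $0<a_N,b_N<\infty$, depending only on $N$, such that every measurable invariant
$f\ge0$ satisfies
\begin{align}
\int_{\mathbb C^{N\times N}} f(Z)\,dZ&=a_N\int f(R)\prod_{j=1}^N r_j^{2(N-j)+1}\,dR,\label{all}\\
\int_{\Omega} f(Z)\,dZ&=b_N\int f(R)\prod_{j=1}^N r_j^{N}\,dR.\label{real}
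\end{align}
\end{lemma}

\begin{proof}
We normalize Haar measure on ${\rm U}(N)$ and ${\rm O}(N)$ by taking the independent lower triangular
entries of a skew-Hermitian or skew-symmetric matrix as coordinates on the tangent space at $I$.

By Gram--Schmidt, $(U,R)\mapsto UR$ with $U$ unitary is a bijection onto the invertible matrices. Its
derivative is $(K,H)\mapsto U(KR+H)$, where $K$ is skew-Hermitian and $H$ is upper triangular with real
diagonal. The factor $U$ acts isometrically, so the Jacobian is that of $K\mapsto KR$ modulo the matrices
$H$. For $j\ge k$,
$$
(KR)_{jk}=K_{jk}r_k+\sum_{l<k}K_{jl}R_{lk}.
$$
With the coordinates ordered by column this map is triangular. Column $k$ has $2(N-k)+1$ real
coordinates (its entries below the diagonal and the imaginary part of its diagonal entry), and each
contributes a factor $r_k$. Therefore
\begin{equation}\label{QR}
dZ=\prod_{k=1}^N r_k^{2(N-k)+1}\,dU\,dR,
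\end{equation}
which gives (\ref{all}) with $a_N={\rm vol}\,{\rm U}(N)$.

For (\ref{real}) we use the generalized Schur form
\begin{equation}\label{QZ}
Z=Q_1SQ_2^T,\qquad Q_1,Q_2\in{\rm O}(N),\quad S=D_\theta R,
\end{equation}
with $D_\theta$ as in (\ref{D}). These $S$ form an open set of complex upper triangular matrices.
In (\ref{QZ}) the matrix $T_1=Q_1({\rm Re}\,S)Q_2^T$ is invertible, and whenever $T_1$ is invertible,
$$
Q_1^TZQ_2=(Q_1^TT_1Q_2)(I+iQ_2^TMQ_2).
$$
So (\ref{QZ}) holds for some $S$ exactly when $Q_2^TMQ_2$ is upper triangular with strictly increasing
diagonal and $Q_1^TT_1Q_2$ is upper triangular with positive diagonal. The first condition can be met
if and only if $Z\in\Omega$. The columns of $Q_2$ are then, up to sign, those obtained by applying
Gram--Schmidt to the ordered eigenvectors of $M$. The second condition determines $Q_1$, by
Gram--Schmidt applied to $T_1Q_2$. Thus (\ref{QZ}) covers $\Omega$ exactly $2^N$ times.

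The derivative of (\ref{QZ}) is $(X,Y,H)\mapsto Q_1(XS-SY+H)Q_2^T$, where $X,Y$ are real
skew-symmetric and $H$ is now any complex upper triangular matrix. As before we discard $Q_1$, $Q_2$
and $H$, and are left with the entries $j>k$:
$$
(XS-SY)_{jk}=X_{jk}S_{kk}-S_{jj}Y_{jk}+\sum_{l<k}X_{jl}S_{lk}-\sum_{l>j}S_{jl}Y_{lk}.
$$
The two sums involve only entries of $X$ and $Y$ further below the diagonal than $(j,k)$. Ordered by
$j-k$, the map is therefore block triangular. Its diagonal blocks are the maps
$(x,y)\mapsto xS_{kk}-yS_{jj}$ from $\mathbb R^2$ to $\mathbb C$, whose determinants have absolute value
$r_jr_k\sin(\theta_j-\theta_k)>0$. Each $r_j$ occurs in $N-1$ blocks, and polar coordinates on the diagonal
give $dS=r_1\cdots r_N\,d\theta\,dR$. Hence, locally,
$$
dZ=\prod_{j=1}^Nr_j^N\,\prod_{j>k}\sin(\theta_j-\theta_k)\;dQ_1\,dQ_2\,d\theta\,dR .
$$
Since $Q_1D_\theta$ and $Q_2^T$ are unitary, $f(Z)=f(R)$. Integrating over $Q_1,Q_2,\theta$ and
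dividing by $2^N$ thus contributes only a finite positive constant $b_N$.
\end{proof}

We can now prove the main theorem of \cite{BF}.

\begin{theorem}\label{prob}
Let $N\ge1$. An $N\times N\times 2$ tensor with independent standard real Gaussian entries has rank $N$
with probability
\begin{equation}\label{PG}
P_N=\frac{\Gamma((N+1)/2)^N}{G(N+1)},
\end{equation}
where $G(N+1)=\prod_{j=1}^N\Gamma(j)$ is the Barnes $G$-function, and rank $N+1$ with probability $1-P_N$.
Written out,
\begin{equation}\label{Pexp}
P_N=\frac{(N-1)^{N-1}(N-3)^{N-3}\cdots}{(N-2)^2(N-4)^4\cdots}\times
\begin{cases}2^{-N^2/2}\,\pi^{N/2},&N\text{ even},\\ 2^{-N(N-1)/2},&N\text{ odd},\end{cases}
\end{equation}
where both products run over positive bases only. In particular $P_N$ is rational for odd $N$, and
$P_N/\pi^{N/2}$ is rational for even $N$.
\end{theorem}

\begin{proof}
For $s\ge0$ let $Z_s$ be a random matrix with density proportional to the invariant function
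$$
f_s(Z)=|\det Z|^{2s}e^{-{\rm Tr}\,Z^*Z}.
$$
The Gaussian tensor has the law of $\sqrt2\,Z_0$. By Lemma \ref{rank}, its rank is $N$ with probability
$P_N=\Pr(Z_0\in\Omega)$, and $N+1$ with probability $1-P_N$.

Substitute $f_s(R)=\prod_jr_j^{2s}e^{-r_j^2}\prod_{j<k}e^{-|R_{jk}|^2}$ in Lemma \ref{int} and divide
(\ref{real}) by (\ref{all}). The off-diagonal integrals cancel, and
$\int_0^\infty r^{2x-1}e^{-r^2}dr=\Gamma(x)/2$ gives
\begin{equation}\label{Ps}
\Pr(Z_s\in\Omega)=\frac{b_N}{a_N}\prod_{j=1}^N\frac{\Gamma(s+(N+1)/2)}{\Gamma(s+N-j+1)}.
\end{equation}

Now let $s\to\infty$. The product in (\ref{Ps}) tends to 1, because $\Gamma(s+x)\sim s^x\Gamma(s)$ and the
numbers $N-j+1$ have average $(N+1)/2$. The left side also tends to 1. Indeed, by (\ref{QR}) we have
$Z_s=UR$, where $U$ is Haar distributed, the law of the off-diagonal entries of $R$ does not depend on $s$,
and $r_j^2$ is gamma distributed with mean and variance $s+N-j+1$. So $R/\sqrt s\to I$ in probability, and
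$Z_s/\sqrt s$ converges in distribution to $U$. As $\Omega$ is open and invariant under scaling,
the portmanteau theorem and Lemma \ref{rank}(b) give
$$
\liminf_{s\to\infty}\Pr(Z_s\in\Omega)\ge\Pr(U\in\Omega)=1.
$$
It follows that $a_N=b_N$, and (\ref{Ps}) at $s=0$ is (\ref{PG}).

To obtain (\ref{Pexp}), insert $G(N+1)=\prod_{k=1}^{N-1}k^{N-k}$, and note that $\Gamma((N+1)/2)$ equals
$2^{-N/2}\sqrt\pi\,(N-1)!!$ for even $N$ and $2^{-(N-1)/2}(N-1)!!$ for odd $N$.
\end{proof}

The integral over $\theta$ contained in $b_N$ is, up to an elementary factor, the normalization of
Dyson's circular orthogonal ensemble \cite{Dy}. It is the Vandermonde integral that a direct calculation
would have to evaluate. We have used only that it is finite and positive.


\section{Invariant densities and large $N$ behaviour}

With $a_N=b_N$ known, (\ref{Ps}) gives the probability of rank $N$ for every $s\ge0$. More generally,
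Lemma \ref{rank} and a comparison of (\ref{real}) with (\ref{QR}) yield the following.

\begin{corollary}\label{inv}
Suppose that $Z=T_1+iT_2$ has an invariant probability density on $\mathbb C^{N\times N}$, and let
$r_1,\ldots,r_N$ be the diagonal entries of $R$ in the factorization $Z=UR$. Then the tensor with slices
$T_1,T_2$ almost surely has rank $N$ or $N+1$, and
$$
\Pr({\rm rank}=N)=\mathbb E\prod_{j=1}^N r_j^{\,2j-N-1}.
$$
\end{corollary}

Returning to standard Gaussian entries, we recover the decay rate found in \cite{BF}. As in that paper,
it follows from (\ref{PG}) and classical expansions.

\begin{corollary}\label{asy}
With $\zeta$ the Riemann zeta function, as $N\to\infty$,
$$
\log P_N=\frac{N^2}{4}\log\frac e4+\frac{\log N-1}{12}-\zeta'(-1)+{\rm O}(1/N).
$$
\end{corollary}

\begin{proof}
The expansions of Stirling and Barnes \cite[\S5.11, \S5.17]{NIST} give
\begin{align*}
N\log\Gamma\Big(\frac{N+1}2\Big)&=\frac{N^2}2\log\frac N2-\frac{N^2}2+\frac N2\log2\pi-\frac1{12}+{\rm O}(1/N),\\
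\log G(N+1)&=\frac{N^2}2\log N-\frac{3N^2}4+\frac N2\log2\pi-\frac{\log N}{12}+\zeta'(-1)+{\rm O}(1/N).
\end{align*}
Subtract the second line from the first.
\end{proof}


\end{document}
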